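# The Exact Worst Case of Randomized Hadamard Transforms: A Factor of $3/\sqrt d$ per Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast quantizers use a few randomized Hadamard transforms (RHTs) in place of a uniform random rotation (URR). Ben-Basat, Kuszmaul, Mitzenmacher, Portnoy and Vargaftik proved that two RHTs bring each coordinate within $\mathcal O(d^{-1/2})$ of a Gaussian, and deduced guarantees for DRIVE and QUIC-FL. We determine how far these scalar guarantees can be improved.

For every fixed $k\ge2$, the worst-case Kolmogorov distance between a coordinate after $k$ RHTs and after a URR is
$$\frac{1+o(1)}{\sqrt{8\pi}}\Big(\frac3{\sqrt d}\Big)^{k-1}.$$
The lower bound is attained by $(\frac12,\frac12,\frac12,\frac12,0,\dots,0)$, and this extremal input is essentially unique. The upper bound rests on an inverse theorem: an input with error of this order must lie very close to the direction of a short integer vector.

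We also show that DRIVE's worst-case squared bias is asymptotic to $(9/d)^{k-1}/(2\pi)$. For two RHTs, its worst-case excess vNMSE is asymptotic to $7/(4d)$. The worst-case 1-Wasserstein distance is asymptotic to $1/\sqrt{2d}$ and has a different extremal input.

## 1 Introduction

Rotating a vector at random before quantizing it lets one codebook serve all inputs. DRIVE [2] and QUIC-FL [3] are designed for the coordinate distribution that a URR produces. Their implementations use RHTs, which take $\mathcal O(d\log d)$ time but only approximate that distribution.

Ben-Basat et al. [1] bounded the cost of this substitution. After two RHTs, a normalized coordinate is within $1.28/\sqrt d$ of a Gaussian in Kolmogorov distance and within $6.84/\sqrt d$ in 1-Wasserstein distance. Zilca and Mendelson [4] used a basis vector to show that the order $d^{-1/2}$ is necessary in both metrics, with Kolmogorov constant about $0.399$. A separate line of work changes the quantizer by adding dithering to a single RHT [5]. These results do not identify the worst inputs or their exact cost.

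In this paper, we show that the answer is arithmetic. The Hadamard matrix maps integer vectors to integer vectors. If the entries entering the last RHT have a common divisor, the output lies on a coarse lattice and its distribution has large atoms. Each further RHT refines the scale by $\sqrt d$. It also multiplies the common divisor by $2$ or by $4$, with nearly equal probabilities, which explains the factor $3/\sqrt d$. Most of the work lies in proving that no real input does worse.

Our contributions are the following (see Table 1).

- **Exact Kolmogorov distance ($k$ RHTs).** We find the sharp constant and the extremal inputs for every $k\ge2$.
- **Exact 1-Wasserstein distance (two RHTs).** The worst input has two nonzero entries, whereas for the Kolmogorov distance it has four.
- **Exact guarantees for scalar quantizers.** We find DRIVE's worst-case bias for every $k\ge 2$ and its worst-case vNMSE for two RHTs. Both are polynomially smaller than the bounds in [1]. We also sharpen the outlier bound for QUIC-FL.

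| Worst case over inputs | Bound in [1] | Two RHTs (new) | $k$ RHTs (new) |
|---|---|---|---|
| Kolmogorov distance | $1.28/\sqrt d$ | $3/\sqrt{8\pi d}\approx0.598/\sqrt d$ | $(3/\sqrt d)^{k-1}/\sqrt{8\pi}$ |
| 1-Wasserstein distance | $6.84/\sqrt d$ | $1/\sqrt{2d}$ | – |
| DRIVE squared bias | $\mathcal O(d^{-1/2})$ | $9/(2\pi d)$ | $(9/d)^{k-1}/(2\pi)$ |
| DRIVE vNMSE above URR (unbiased scale) | $\mathcal O(d^{-1/2})$ | $7/(4d)$ | – |

*Table 1: Each new entry is both an upper and a lower bound, up to a factor $1+o(1)$.*

The role of the lattice span in sharp Berry–Esseen constants goes back to Esseen [6]. General bounds of that kind do not give our constants. Inserting Chistyakov's asymptotic constant for symmetric summands [7] and the best Khintchine constant [8] into the argument of [1] gives $0.637/\sqrt d$, with no gain from further RHTs.

We borrow three ideas. Smoothing with extremal band-limited functions is due to Beurling and Prawitz [9, 10]. Studying dilates of a coefficient vector that approach $\mathbb Z^d$ follows Rudelson and Vershynin [11]. Our moment contraction is a real analogue of an estimate of Nakata et al. [12].

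## 2 Notations and definitions

**RHTs.** Let $d=2^m$ and index coordinates by $\mathbb F_2^m$, so that $H_{ij}=(-1)^{i\cdot j}$. Put $\tilde H=H/\sqrt d$ and $R_k=\tilde HD_k\cdots\tilde HD_1$, where the $D_j$ are independent uniform sign diagonals. Inputs $x$ are unit vectors, and $\|\cdot\|$ is the Euclidean norm.

**Coordinates.** Let $U_k(x)=\sqrt d\,(R_kx)_0$; every other coordinate has the same law. Let $U_\infty$ be the analogue for a URR, with characteristic function $\psi_\infty$. Let $G$ be a standard Gaussian, with density $\varphi$ and CDF $\Phi$. Given $a=R_{k-1}x$, the variable $U_k(x)=\sum_i\varepsilon_ia_i$ is a Rademacher sum with characteristic function
$$\psi_a(s)=\prod_i\cos(sa_i).$$
Fourier transforms use the kernel $e^{isy}$.

**Distances.** $d_K$ and $W_1$ are the $L^\infty$ and $L^1$ distances between CDFs. We write $\delta(z)$ for the Euclidean distance from a vector or scalar $z$ to the nearest integer point. Since $|\cos y|\le e^{-y^2/2}$ for $|y|\le1.7$,
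$$|\psi_a(s)|\le\exp\big(-\pi^2\delta(sa/\pi)^2/2\big).\tag{1}$$

**Asymptotics.** We fix $k\ge2$ and let $d\to\infty$. All estimates are uniform in the inputs. The notation $\tilde{\mathcal O}$ hides a power of $\log d$, and *negligible* means $\mathcal O(d^{-c})$ for every $c$. We set $N=d^{(k-1)/2}$ and $L=\pi m$, and let $\ell$ be the power of two in $[m^2,2m^2)$.

**Flat vectors.** A unit vector $a$ is *flat* if $\|a\|_\infty\le m/\sqrt d$. By Hoeffding's inequality, the output of an RHT is flat except with negligible probability. The same holds for a uniform unit vector, because an RHT preserves its law.

**Integer vectors.** A vector $v\in\mathbb Z^d$ is *primitive* if its entries have gcd $1$. It is *planar* if it has exactly four nonzero entries, each $\pm1$, at indices whose XOR is zero. An example is $e_0+e_1+e_2+e_3$.

## 3 Composing $k$ RHTs

### 3.1 The common divisor

For primitive $v$, define
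$$g_j(v)=\gcd(HD_j\cdots HD_1v),\qquad \lambda(v)=\frac{\mathbb E\,g_1(v)}{\|v\|}.$$
A linear map $A:\mathbb F_2^m\to\mathbb F_2^j$ splits the indices into *buckets* $\{i:Ai=\beta\}$. Orthogonality of characters gives, for all $z\in\mathbb R^d$ and all indices $u$,
$$\sum_{c\in\mathbb F_2^j}(-1)^{c\cdot\beta}(Hz)_{u+A^\top c}=2^j\sum_{i:Ai=\beta}H_{ui}z_i.\tag{2}$$
The first lemma is a variant of the standard minimum-distance argument for Reed–Muller codes.

**Lemma 1.** Let $w\in\mathbb Z^d$ and $j\ge1$.

(a) If $Hw\not\equiv0\pmod{2^j}$, then at least $d/2^j$ entries of $Hw$ are nonzero modulo $2^j$.

(b) If $Hw\equiv0\pmod{2^j}$ and $O=\{i:w_i\text{ odd}\}$ is nonempty, then $|O|\ge2^j$. If also $j\ge2$, then $O$ is affinely dependent.

*Proof.* (a) Fix $u$ with $(Hw)_u\not\equiv0$ and take $A$ uniformly at random. By (2), one of the other $2^j-1$ terms on the left is nonzero modulo $2^j$. Each of them has a uniformly distributed index, so a union bound gives the claim.

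(b) By (2), every bucket defined by at most $j-1$ equations has an even sum. Hence it cannot meet $O$ in exactly one point. If $|O|<2^j$, repeatedly splitting $O$ by one bit and keeping the smaller nonempty part isolates a point with at most $j-1$ equations. If $O$ is affinely independent, one equation suffices. ∎

**Lemma 2 (One RHT).** Let $v$ be primitive with $n$ odd entries, and let $g=g_1(v)$.

(a) $g$ is a power of two and $g\le n$. Moreover, $\mathbb P(g\ge2^j)\le2^{1-2^{j-1}}$ for $j\ge1$, and $\mathbb P(g\ge8)\le1/(2n)$.

(b) $\mathbb Eg^2\le15$.

(c) If $v$ is planar, then $g$ is uniform on $\{2,4\}$ and $\lambda(v)=3/2$. Otherwise $\mathbb Eg^2\le2\|v\|^2$, and so $\lambda(v)\le\sqrt2$.

*Proof.* (a) Since $H(HD_1v)=dD_1v$, the number $g$ divides $d$. Lemma 1(b) gives $g\le n$.

Choose a set $O'$ of odd positions and fix all signs outside it. Suppose two different sign patterns on $O'$ both give $2^j\mid g$, and let $I$ be the set where they differ. Half the difference of the two signed vectors is odd exactly on $I$, and its Hadamard transform is divisible by $2^{j-1}$. Thus $|I|\ge2^{j-1}$, and $I$ is affinely dependent if $j\ge3$.

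For the first probability bound we may assume $n\ge2^j$, and we take $|O'|=2^{j-1}-1$. For the second we take $O'$ affinely independent with $|O'|\ge1+\log_2n$. In both cases at most one pattern on $O'$ succeeds.

(b) We have $\mathbb Eg^2=1+\sum_{j\ge1}3\cdot4^{j-1}\mathbb P(g\ge2^j)$. For $n\le7$ this is at most $10$. For $n\ge8$ it is at most $10+\frac{48}{16}+\frac{192}{2^7}+\frac{768}{2^{15}}+\dots<15$.

(c) Let $v$ be planar. If the four nonzero entries of $D_1v$ have product $1$, then $HD_1v$ has $d/4$ entries $\pm4$ and is zero elsewhere. If the product is $-1$, all entries are $\pm2$.

Now let $v$ be nonplanar. The two estimates in (b) cover $\|v\|^2\ge8$ and $5\le\|v\|^2\le7$. Otherwise $v$ has $n\le4$ nonzero entries, each $\pm1$. For odd $n$ we have $g=1$. For $n=2$ and $n=4$, Lemma 1(b) gives $g\le2$, since a nonplanar support of size four is affinely independent. ∎

**Lemma 3 (Each further RHT triples the divisor).** For fixed $j\ge1$, uniformly in primitive $v$,
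$$\mathbb Eg_j(v)=3^{j-1}\,\mathbb Eg_1(v)+o(1),\qquad \mathbb Eg_j(v)^2\le15^j.$$

*Proof.* Put $w_0=v$, $\gamma_j=\gcd(HD_jw_{j-1})$ and $w_j=HD_jw_{j-1}/\gamma_j$. Then $g_j=\gamma_1\cdots\gamma_j$, so Lemma 2(b) gives the second claim.

Condition on $D_1,\dots,D_j$ with $\gamma_j\le\sqrt d$. By Lemma 1(a) with modulus $2\gamma_j$, the vector $w_j$ has at least $\sqrt d/2$ odd entries. Lemma 2 and Cauchy–Schwarz then give $\mathbb E[\gamma_{j+1};\gamma_{j+1}\ge8]=o(1)$.

Next, $Hw_j=(d/\gamma_j)D_jw_{j-1}\equiv0\pmod4$. Negating an odd entry of $w_j$ adds $2$ modulo $4$ to every entry of the transform. Negating an even entry changes nothing modulo $4$. Thus $\gamma_{j+1}$ is always even, and it is divisible by $4$ with probability exactly $1/2$. Its conditional mean is therefore $3+o(1)$.

The event $\gamma_j>\sqrt d$ has probability at most $15/d$. By Cauchy–Schwarz it contributes $o(1)$ to $\mathbb Eg_j$ and to $\mathbb Eg_{j+1}$. ∎

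### 3.2 Kolmogorov distance with $k$ RHTs

Call $x$ *structured* if there is a primitive $v$ with
$$\|v\|\le\ell^{5k}\qquad\text{and}\qquad\big\|x-v/\|v\|\big\|\le\ell^{5k}/N.$$
For large $d$ this $v$ is unique, because the angle between nonparallel integer vectors $v,v'$ has sine at least $1/(\|v\|\|v'\|)$. For structured $x$, put $\lambda(x)=\lambda(v)$ and $g=g_{k-1}(v)$. For all other $x$, read $\lambda(x)$, $g$ and $g/\|v\|$ as $0$. Define
$$h=\frac{1+1/\ell}{N}\max\Big\{\frac g{\|v\|},\frac1\ell\Big\},\qquad T=\frac\pi h .$$
One should think of $2h$ as the lattice spacing of $U_k(x)$ given $a$. By Lemma 3,
$$\mathbb Eh=\frac{3^{k-2}\lambda(x)+o(1)}N,\qquad \mathbb Eh^2=\mathcal O(N^{-2}).\tag{3}$$

The next two lemmas are proved in Appendix A. The first says that $\psi_a$ has no peak before the one caused by the common divisor. The second says that low frequencies contribute a lower-order error.

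**Lemma 4 (Inverse theorem).** Except with negligible probability over $D_1,\dots,D_{k-1}$, the vector $a$ is flat, $g\le\ell^{k-1}$, and $\delta(sa/\pi)\ge m$ for all $L\le|s|\le T$.

We call this the *good event*. On it, $h=\tilde{\mathcal O}(1/N)$, and by (1), $\psi_a(s)$ is negligible for $L\le|s|\le T$.

**Lemma 5 (Low frequencies).** For $|s|\le2L$, we have $|\mathbb E\psi_a(s)-\psi_\infty(s)|\le s^2\,\tilde{\mathcal O}(d^{-k/2})$. Also, $\int_L^\infty|\psi_\infty(s)|\,ds/s$ is negligible.

We also use two classical extremal functions.

**Extremal functions ([10, Section 2]).**

(E1) Let $K(y)=(\sin(\pi y)/\pi y)^2$. There is an odd function $V$ with $|\operatorname{sign}(y)-V(y)|\le K(y)$ for all $y$, such that $V'$ is integrable and its Fourier transform is supported in $[-2\pi,2\pi]$.

(E2) There is an odd function $\rho$ such that $\rho_T(y)=\rho(Ty)$ satisfies $\|\rho_T\|_1=\pi/(2T)$ and $\hat\rho_T(s)=i/s$ for $|s|\ge T$.

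As in [1], we take $\operatorname{sign}(0)=1$. This is compatible with (E1), because $K(0)=1$.

**Theorem 1 (Kolmogorov distance with $k$ RHTs).** Uniformly in $x$ and $t$,
$$\big|\mathbb P(U_k(x)\le t)-\mathbb P(U_\infty\le t)\big|\le\frac{3^{k-2}\lambda(x)\varphi(t)+o(1)}{d^{(k-1)/2}}.$$
Equality holds at $t=0$ when $x=v/\|v\|$ with $v$ primitive and $\|v\|\le\ell$. Consequently,
$$\sup_xd_K\big(U_k(x),U_\infty\big)=\frac{1+o(1)}{\sqrt{8\pi}}\Big(\frac3{\sqrt d}\Big)^{k-1}.$$

*Proof.* Write $U=U_k(x)$. In Steps 1 and 2, fix $D_1,\dots,D_{k-1}$ in the good event.

**Step 1: A smooth proxy.** Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $f_a$ be the function with Fourier transform $\chi(s/L)\psi_a(s)$. For every $a$, we have $\|f_a\|_1=\mathcal O(1)$. For flat $a$ and $|s|\le2L$, Taylor expansion gives $\psi_a(s)=e^{-s^2/2}+s^2\tilde{\mathcal O}(1/d)$. Fourier inversion then yields
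$$\|f_a-\varphi\|_\infty+\sup_t\Big|\int_{-\infty}^tf_a-\Phi(t)\Big|=\tilde{\mathcal O}(1/d).\tag{4}$$

Let $\nu$ be the conditional law of $U$ minus $f_a(y)\,dy$. Its transform vanishes on $[-L,L]$ and is negligible on $[-T,T]$. Put $V_h(y)=V(y/2h)$ and $K_h(y)=K(y/2h)$. If $F$ is a translate of either, then $\|F'\|_1=\mathcal O(1)$ and the transform of $F'$ is supported in $[-T,T]$. Hence
$$\Big|\int F\,d\nu\Big|\le\frac{\|F'\|_1}{2\pi}\int_{L\le|s|\le T}\frac{|\hat\nu(s)|}{|s|}\,ds,\tag{5}$$
which is negligible.

**Step 2: The conditional bound.** By (E1), (4) and (5),
$$\Big|\mathbb E\operatorname{sign}(U-t)-\int V_h(y-t)f_a(y)\,dy\Big|\le\int K_h(y-t)f_a(y)\,dy+o(h)=2h\big(\varphi(t)+o(1)\big).$$
The function $V-\operatorname{sign}$ is integrable and has integral zero. By (4), replacing $V_h$ with $\operatorname{sign}$ in the integral therefore costs $o(h)$. Thus
$$\Big|\mathbb P(U\ge t)-\int_t^\infty f_a\Big|\le h\big(\varphi(t)+o(1)\big).$$

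**Step 3: Averaging.** By Lemma 5 and Fourier inversion, $\mathbb E\int_t^\infty f_a$ is within $\tilde{\mathcal O}(d^{-k/2})=o(1/N)$ of $\mathbb P(U_\infty\ge t)$. The upper bound follows from Step 2, (3), and the symmetry of both laws.

**Step 4: The lower bound.** Let $x=v/\|v\|$ with $\|v\|\le\ell$. Then $a=h_0w_{k-1}$, where $h_0=h/(1+1/\ell)$ and $w_{k-1}$ is as in Lemma 3. On the good event, the sum of the entries of $w_{k-1}$ is a multiple of $d/\gamma_{k-1}$, so it is even. Hence $U\in2h_0\mathbb Z$, and conditionally
$$\mathbb P(U=0)=\frac{h_0}\pi\int_{|s|\le\pi/(2h_0)}\psi_a(s)\,ds=2h\big(\varphi(0)+o(1)\big).\tag{6}$$
By symmetry, $\mathbb P(U\le0)-\frac12=\frac12\mathbb P(U=0)$. Averaging with (3) gives equality at $t=0$. Finally, $\max_x\lambda(x)=3/2$ by Lemma 2(c). ∎

Theorem 1 also locates the bad inputs. Unless $x$ is within $\tilde{\mathcal O}(1/N)$ of a planar direction, its constant is at most $2\sqrt2/3$ times the maximum. Moreover, $\lambda(x)\le\sqrt{15}\,\|x\|_\infty+o(1)$, so inputs with $\|x\|_\infty=o(1)$ have error $o(1/N)$.

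For $k=2$, we may replace $U_\infty$ by $G$, since $d_K(U_\infty,G)=\mathcal O(1/d)$ [13].

### 3.3 1-Wasserstein distance with two RHTs

**Theorem 2.** We have
$$\sup_xW_1\big(U_2(x),G\big)=\frac{1+o(1)}{\sqrt{2d}},$$
and $x=(e_0+e_1)/\sqrt2$ attains this value.

**Proof intuition.** A lattice of spacing $2h$ costs $h/2$, which bounds the constant by $\lambda(x)/2$. This settles all inputs except those near a planar direction. There, the errors of the two possible lattices partly cancel, and the constant drops from $3/4$ to at most $5/8$. Appendix B has the proof.

## 4 Applying the results to DRIVE

Let $c_d=\mathbb E|U_\infty|$, so that $c_d=\sqrt{2/\pi}\,\big(1+\frac1{4d}+\mathcal O(d^{-2})\big)$ [1, Appendix A.1]. DRIVE with the fixed unbiased scale outputs
$$\hat x=\frac{R_k^{-1}\operatorname{sign}(R_kx)}{c_d\sqrt d}.$$
Under a URR, this estimator is unbiased and its vNMSE $\mathbb E\|\hat x-x\|^2$ equals $c_d^{-2}-1$. Write $B(x)=\mathbb E\hat x-x$.

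**Theorem 3 (Exact worst case of DRIVE).**

(i) For every fixed $k\ge2$,
$$\sup_x\|B(x)\|^2=\frac{1+o(1)}{2\pi}\Big(\frac9d\Big)^{k-1}.$$

(ii) For $k=2$, we have $\inf_x\mathbb E|U_2(x)|=\sqrt{2/\pi}\,\big(1-\frac{5+o(1)}{8d}\big)$, and
$$\sup_x\mathbb E\|\hat x-x\|^2=c_d^{-2}-1+\frac{7+o(1)}{4d}.$$

**Proof intuition.** A planar input produces many coordinates that are exactly zero. An arbitrarily small perturbation decides all of their signs, and so it moves the estimate by an amount proportional to $\mathbb P(U_k=0)$. The functions in (E1) show that nothing worse can happen. Appendix C has the proof.

**Implications for distributed mean estimation.** Suppose that many clients hold the same vector and rotate it independently. As their number grows, the mean squared error of the average tends to $\|B(x)\|^2$. Part (i) is therefore the exact worst-case error floor.

## 5 Applying the results to QUIC-FL

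QUIC-FL sends a coordinate at full precision when it falls outside $[-t_p,t_p]$, where $\mathbb P(|G|>t_p)=p$.

**Corollary 4 (Outlier fraction).** Uniformly in $x$ and $p$,
$$\mathbb P\big(|U_2(x)|>t_p\big)\le p+\frac{3\varphi(t_p)+o(1)}{\sqrt d}.$$
Planar directions attain equality when $t_p$ tends from below to a positive multiple of $4/\sqrt d$.

*Proof.* Apply Theorem 1 to both tails, with $\lambda(x)\le3/2$. Equality follows from (10) in Appendix B. ∎

For $p=2^{-9}$, the leading coefficient is about $0.01$, compared with $2.56$ in [1, Theorem 4].

## 6 Comparison with reported measurements

Appendix D.3 of [1] tabulates $\sqrt d\,d_K$ for $e_0$ and $(e_0+e_1)/\sqrt2$, which have $\lambda=1$ and $\lambda=\sqrt2$. For two RHTs, Theorem 1 gives the limits $0.39894$ and $0.56419$. The exact values reported at $d=4096$ are $0.39893$ and $0.56416$. Neither input is the worst: the atom of a planar direction already gives $0.591$ at $d=64$.

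For three RHTs, our leading term is $3\lambda/\sqrt{2\pi d}$, which ranges from $0.019$ to $0.212$ over the fourteen entries. The reported values are sampled estimates of the distance to $G$. They exceed our term by a nearly constant amount, between $0.021$ and $0.035$, which is consistent with sampling noise.

## 7 Conclusion

The worst-case scalar error of repeated RHTs is set by the common divisor of an integer vector. This gives matching upper and lower bounds, including the constants, for the Kolmogorov distance and for DRIVE's bias at every fixed depth $k\ge2$.

Our upper bounds are asymptotic, whereas the explicit distance bounds of [1] hold in every dimension. We have not determined the sharp 1-Wasserstein and vNMSE constants for $k\ge3$.

## A Deferred analysis for Section 3.2

### A.1 One RHT pushes a vector away from the integer lattice

**Lemma 6.** Let $q=2\ell^3$. For every $z\in\mathbb R^d$, except with negligible probability,
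$$\delta(HDz)\ge\sqrt d\,\ell^{-5}\min\{\delta(qz),1\}.$$

*Proof.* **Step 1: Independent bucket tests.** Let $A$ be a linear map with $\kappa=2^j$ buckets. We claim that for all $y\in\mathbb R^d$ and $\eta>0$,
$$\mathbb P\big(\delta(HDy)\le\eta\sqrt d\big)\le2\prod_\beta\mathbb P\Big(\delta\Big(\kappa\sum_{i:Ai=\beta}\varepsilon_iy_i\Big)\le2\kappa\eta\Big).\tag{7}$$
Fix $D$ in the event on the left and take $u$ uniformly at random. The sum $\sum_c\delta\big((HDy)_{u+A^\top c}\big)$ has mean at most $\kappa\eta$. So it is at most $2\kappa\eta$ with probability at least $1/2$.

In that case, (2) shows that all the events on the right hold with $\varepsilon_i=H_{ui}D_{ii}$. Unconditionally, these signs are independent and uniform, and the buckets are disjoint. This proves (7).

Now set $\eta=\ell^{-5}\min\{\delta(qz),1\}$, which we may assume is positive. Let $\zeta\in[-\frac12,\frac12]^d$ be congruent to $2\ell z$ modulo $\mathbb Z^d$. Let $y$ keep the $\ell$ entries of $\zeta$ of largest magnitude, and put $\sigma=\|\zeta-y\|$.

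**Step 2: The case $\sigma\ge15\ell^{3/2}\eta$.** Put $\theta_i=\min\{\zeta_i^2,\sigma^2/\ell\}$ and $W=\sum_i\theta_i$. Either all of the top $\ell$ entries are truncated, or none of the others is. In both cases $W\ge\sigma^2$, and hence $\sum_i\theta_i^2\le W^2/\ell$.

Under a uniformly random $A$ with $\ell$ buckets, two distinct indices collide with probability $1/\ell$. So for some $A$, the squared $\theta$-weights of the buckets sum to at most $2W^2/\ell$. The buckets of weight at least $W/(2\ell)$ carry total weight at least $W/2$. By Cauchy–Schwarz, there are at least $\ell/8$ of them. With $\tau=2\ell\eta=o(1)$, each such bucket has $\sum\zeta_i^2\ge25\tau^2$.

In each such bucket we find a set $I$ for which $Z=\sum_{i\in I}\varepsilon_i\zeta_i$ satisfies $\mathbb P(\delta(Z)>2\tau)\ge1/8$.

- If some $|\zeta_i|>2\tau$, take $I=\{i\}$.
- Otherwise, choose $I$ with $25\tau^2\le\mathbb EZ^2\le29\tau^2$. Since $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, the Paley–Zygmund inequality gives $\mathbb P(|Z|>2\tau)\ge3/16$. Chebyshev's inequality gives $\mathbb P(|Z|>1/2)=o(1)$.

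Negating the signs in $I$ preserves $\delta(Z)$ and changes the bucket sum $\ell\sum\varepsilon_iz_i$ by $-Z$ modulo $1$. When $\delta(Z)>2\tau$, at most one of these two sign patterns passes the test in (7). So the bucket passes with probability at most $15/16$. Therefore
$$\mathbb P\big(\delta(HDz)\le\eta\sqrt d\big)\le2(15/16)^{\ell/8},$$
which is negligible.

**Step 3: The case $\sigma<15\ell^{3/2}\eta$.** We show that no $D$ has $\delta(HDz)\le\eta\sqrt d$. Such a $D$ would satisfy $\delta(HDy)\le(2\ell\eta+\sigma)\sqrt d\le\eta'\sqrt d$, where $\eta'=17\ell^{3/2}\eta$.

By a union bound over pairs, some $A$ with $\ell^2$ buckets separates the support of $y$. The left side of (7) for $y$ and $\eta'$ is positive, so $\delta(\ell^2y_i)\le2\ell^2\eta'$ for every $i$. For large $d$, this gives
$$\delta(qz)\le\delta(\ell^2y)+\ell^2\sigma\le49\ell^4\eta<\ell^5\eta\le\delta(qz),$$
a contradiction. ∎

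### A.2 Proof of Lemma 4

**Step 1: Iterating Lemma 6.** Except with negligible probability, $a$ is flat and, by Lemma 2(a), every $\gamma_j\le\ell$. In that case $g\le\ell^{k-1}$ and $T\ge N/\tilde{\mathcal O}(1)$.

Let $M=NR_{k-1}$, which is an integer matrix, and put $Q=q^{k-1}$ and $\Lambda=\ell^{5k}$. For an integer $s\in[0,\pi N\ell+1]$, define $z_0=sx/(\pi N)$ and $z_j=HD_jz_{j-1}$. Then $z_{k-1}=sa/\pi$.

For $1\le j\le k-1$, apply Lemma 6 to $q^{k-1-j}z_{j-1}$, conditionally on the earlier signs. There are polynomially many pairs $(s,j)$. So, except with negligible probability, all of them satisfy
$$\delta(q^{k-1-j}z_j)\ge\sqrt d\,\ell^{-5}\min\{\delta(q^{k-j}z_{j-1}),1\}.\tag{8}$$

**Step 2: A peak forces structure.** Suppose that $\delta(s_0a/\pi)<m$ for some $s_0\in[L,T]$; negative $s_0$ are symmetric. Let $s$ be the integer nearest to $s_0$. It lies in the range above, and $\delta(z_{k-1})<m+1$. Using (8) for $j=k-1,\dots,1$, we obtain $y\in\mathbb Z^d$ with
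$$\|Qz_0-y\|\le\frac{(m+1)\ell^{5(k-1)}}N\le\frac\Lambda{2N}.$$

If $y=0$, then $s_0=\tilde{\mathcal O}(1)$. Flatness then gives $\delta(s_0a/\pi)=s_0/\pi\ge m$, a contradiction.

Hence $y=nv$ with $v$ primitive and $n\ge1$. We have $\|v\|\le Q(\ell+1)+1\le\Lambda$ and
$$\big\|x-v/\|v\|\big\|\le2\|Qz_0-y\|/\|y\|\le\Lambda/N.$$
So $x$ is structured, and $v$ is its unique associated vector.

**Step 3: Locating the peak.** We have $\delta(My/Q)\le m+1+\Lambda=\tilde{\mathcal O}(1)$. The vector $My$ is the Hadamard transform of an integer vector, and $Q$ is a power of two. If $My\not\equiv0\pmod Q$, Lemma 1(a) would give $\delta(My/Q)\ge\sqrt d\,Q^{-3/2}$, which is too large.

Thus $Q$ divides $\gcd(My)=ng$, and so $\|y\|/Q\ge\|v\|/g$. Since $s=\pi N\|z_0\|$,
$$s_0\ge\frac{\pi N\|v\|}g-\pi\Lambda-1\ge\Big(1+\frac1\ell\Big)T-\pi\Lambda-1>T.$$
This contradicts the choice of $s_0$. ∎

### A.3 Proof of Lemma 5

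Let $a_\infty$ be a uniform unit vector, so that $\psi_\infty=\mathbb E\psi_{a_\infty}$.

**Step 1: Reduction to moments.** Put $S_j(a)=\sum_ia_i^{2j}$. For flat $a$, we have $S_j(a)\le(m^2/d)^{j-1}$. Expanding $\log\cos$ and then the exponential gives, for $|s|\le2L$,
$$\psi_a(s)=e^{-s^2/2}\Big(1+\sum_Pc_P\,s^{\deg P}P(a)\Big)+s^2\tilde{\mathcal O}(d^{-k}).\tag{9}$$
Here $P$ ranges over a finite set of products $S_{j_1}\cdots S_{j_J}$ with all $j_i\ge2$, and the $c_P$ are constants. For nonflat $a$ the remainder is $s^2\tilde{\mathcal O}(1)$, and this case has negligible probability. It therefore suffices to show that
$$\mathbb EP(a)-\mathbb EP(a_\infty)=\mathcal O(d^{-k/2}).$$

For a unit vector $y$, we have $\mathbb ES_2(\tilde HDy)=(3-2S_2(y))/d$. So for $P=S_2$, each RHT multiplies the difference by $-2/d$, and the difference is $\mathcal O(d^{1-k})$. Every other $P$ has degree $2r$ with $r-J\ge2$.

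**Step 2: A contraction.** For a pairing $\sigma$ of $2r$ positions, let $\Omega_\sigma$ be the set of index tuples that are constant on each pair. It is a subspace of size $d^r$ and equals its own orthogonal complement. Two distinct such subspaces share at most $d^{r-1}$ points.

Let $\Pi=\mathbb ED^{\otimes2r}$, which is the restriction to $\bigcup_\sigma\Omega_\sigma$, and let $\mathcal H=\tilde H^{\otimes2r}$. We claim that if $\xi=\Pi\xi$ sums to zero on each $\Omega_\sigma$, then
$$\|\Pi\mathcal H\xi\|=\mathcal O(d^{-1/2})\|\xi\|.$$
Assign each tuple to one subspace containing it, and split $\xi=\sum_\sigma\xi_\sigma$ accordingly. There are $\mathcal O(1)$ pairings, so it suffices to bound $\mathcal H\xi_\sigma$ on each $\Omega_\tau$.

- If $\tau\ne\sigma$, the $\Omega_\tau\times\Omega_\sigma$ block of $\mathcal H$ has Gram matrix $d^{-r}\mathbf 1[i+i'\in\Omega_\tau]$, for $i,i'\in\Omega_\sigma$. Its row sums are at most $1/d$, so the block has norm at most $d^{-1/2}$.
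- If $\tau=\sigma$, all entries of the block equal $d^{-r}$, so the image has norm $d^{-r/2}|\sum\xi_\sigma|$. The sum $\sum\xi_\sigma$ is minus the sum of $\xi$ over the $\mathcal O(d^{r-1})$ points of $\Omega_\sigma$ assigned elsewhere. It is therefore $\mathcal O(d^{(r-1)/2})\|\xi\|$.

**Step 3: Iterating.** Let $\mu_j=\Pi\,\mathbb E(R_jx)^{\otimes2r}$ and $\mu_\infty=\Pi\,\mathbb Ea_\infty^{\otimes2r}$. Then $\mu_{j+1}=\Pi\mathcal H\mu_j$ and $\mu_\infty=\Pi\mathcal H\mu_\infty$. Each of these tensors sums to $1$ on every $\Omega_\sigma$.

By the Khintchine and Hölder inequalities, $\mu_1$ and $\mu_\infty$ have entries of size $\mathcal O(d^{-r})$, and hence norm $\mathcal O(d^{-r/2})$. Step 2 now gives $\|\mu_{k-1}-\mu_\infty\|=\mathcal O(d^{-(r+k-2)/2})$.

Finally, $P(y)$ is a sum of $d^J$ distinct entries of $\Pi y^{\otimes2r}$. By Cauchy–Schwarz, the difference in Step 1 is $\mathcal O(d^{-(r-J+k-2)/2})=\mathcal O(d^{-k/2})$.

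**Step 4: The tail of $\psi_\infty$.** For $L\le s\le d^{1/4}$, the flatness of $a_\infty$ and (1) make $\psi_\infty(s)$ negligible. The density of $U_\infty$ is proportional to $(1-t^2/d)_+^{(d-3)/2}$. For fixed $j$ and large $d$, its $j$th derivative is $\mathcal O\big((1+|t|)^je^{-t^2/4}\big)$. Hence $|\psi_\infty(s)|=\mathcal O(s^{-j})$ for every fixed $j$, which covers $s\ge d^{1/4}$. ∎

## B Deferred analysis for Section 3.3

*Proof of Theorem 2.* **Step 1: A bound for all inputs.** Condition on the good event. Let $\nu$ be the signed measure from the proof of Theorem 1, and let $\Delta$ be its distribution function.

The transform of $\Delta-\rho_T*\nu$ is $(i/s-\hat\rho_T)\hat\nu$. By (E2), it vanishes outside $[-T,T]$, and it is negligible inside. So $\Delta-\rho_T*\nu$ is uniformly negligible. Convolving $\rho_T$ with a probability law gives $L^1$ norm at most $h/2$. Hence, by (4),
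$$\int_{-m}^m|\Delta|\le\frac h2+\|\rho_T*\varphi\|_1+o(h)=\frac h2+o(h).$$
The last step uses $\int\rho=0$ and dominated convergence.

By Hoeffding's inequality, the range $|t|>m$ contributes negligibly to $W_1$. Using (4) again and averaging with (3), we get
$$W_1\big(U_2(x),G\big)\le\frac{\lambda(x)/2+o(1)}{\sqrt d}.$$
By Lemma 2(c), this proves the upper bound unless $x$ is structured with a planar vector.

**Step 2: Removing the perturbation.** In the remaining case, $x=x_0\cos\alpha+u\sin\alpha$. Here $x_0$ is a planar direction, $u\perp x_0$ is a unit vector, and $\alpha=\tilde{\mathcal O}(d^{-1/2})$. We compare $U_2(x)$ with
$$Z=U_2(x_0)\cos\alpha+G'\sin\alpha,$$
where $G'$ is an independent standard Gaussian.

Put $a=R_1x_0$ and $b=R_1u$, and suppose that $b$ is flat. For $|s|\le\ell\sqrt d$, let $s'=s\cos\alpha$ and $t=s\sin\alpha=\tilde{\mathcal O}(1)$. The two conditional characteristic functions are
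$$\prod_i\cos(s'a_i+tb_i)\qquad\text{and}\qquad e^{-t^2/2}\prod_i\cos(s'a_i).$$
The entries of $a$ lie in $\{0,\pm h_0\}$, where $h_0$ is $1/\sqrt d$ or $2/\sqrt d$. Shifting $s'$ by $\pi/h_0$ multiplies both expressions by the same sign, so we may assume $|s'|\le\pi/(2h_0)$.

All arguments then have magnitude at most $1.7$. Since $a$ and $b$ are orthonormal, both expressions are negligible if $|s'|>m$. Otherwise, both equal $e^{-(s'^2+t^2)/2}+\tilde{\mathcal O}(1/d)$, and the error carries a further factor $s^2$ when $|s|\le1$. Thus the unconditional characteristic functions differ by at most $\min\{1,s^2\}\tilde{\mathcal O}(1/d)$.

Add an independent term $\xi/(\ell\sqrt d)$ to both variables, where $\xi$ has finite variance and a characteristic function supported in $[-1,1]$. This costs $o(d^{-1/2})$ in $W_1$. By Fourier inversion, the new CDFs differ by $\tilde{\mathcal O}(1/d)$ everywhere. By the Hoeffding and Chebyshev inequalities, the region outside $[-2m,2m]$ contributes $\mathcal O(1/d)$.

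Therefore $W_1(U_2(x),Z)=o(d^{-1/2})$. Also, $W_1(Z,G)\le W_1(U_2(x_0),G)$, because $G\cos\alpha+G'\sin\alpha$ is a standard Gaussian.

**Step 3: Planar directions.** By the proof of Lemma 2(c), $U_2(x_0)$ is an equal mixture of normalized sums of $d$ signs and of $d/4$ signs. For a normalized sum of $n$ signs, the CDF between two adjacent lattice points equals $\Phi$ at their midpoint, up to $\mathcal O(1/n)$ [14]. Hence
$$\mathbb P\big(U_2(x_0)\le t\big)-\Phi(t)=\frac{\varphi(t)\,\omega(t\sqrt d)}{\sqrt d}+\mathcal O(1/d).\tag{10}$$
Here $\omega$ has period $4$, with $\omega(y)=\frac32-y$ on $[0,2)$ and $\omega(y)=\frac52-y$ on $[2,4)$. The mean of $|\omega|$ is $5/8$. Integrating over $|t|\le m$ gives $W_1(U_2(x_0),G)=(5/8+o(1))/\sqrt d$, and $5/8<1/\sqrt2$.

**Step 4: The lower bound.** For $x=(e_0+e_1)/\sqrt2$, the variable $U_2(x)$ lies in $2\sqrt{2/d}\,\mathbb Z$. As in [4], we test with the distance to the lattice, which is 1-Lipschitz. Its mean under $G$ is $(1+o(1))/\sqrt{2d}$. ∎

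## C Deferred analysis for Section 4

*Proof of Theorem 3.* Let $u\perp x$ be a unit vector, and put $X=U_k(x)$ and $Y=U_k(u)$. The corresponding pair has the same law at every coordinate, so
$$\langle B(x),x\rangle=\frac{\mathbb E|X|}{c_d}-1,\qquad\langle B(x),u\rangle=\frac{\mathbb E[\operatorname{sign}(X)Y]}{c_d}.$$

**Step 1: The parallel component.** We use the identity
$$\mathbb E|X|=\frac2\pi\int_0^\infty\frac{1-\mathbb E\psi_a(s)}{s^2}\,ds.$$
Work on the good event, and call $s$ *resonant* if $\delta(sa/\pi)<m/2$. At all other points, $\psi_a$ is negligible by (1).

By Lemma 4 and the subadditivity of $\delta$, two resonant points are either less than $L$ or more than $T$ apart. So the resonant points beyond $L$ form clusters of diameter at most $L$, and the $j$th cluster lies beyond $jT$.

For $s_0$ in a cluster, write $s_0a=\pi w+\zeta$ with $w\in\mathbb Z^d$ and $\|\zeta\|_\infty\le\pi/2$. For $|s|\le L$, flatness gives $|\psi_a(s_0+s)|\le e^{-\|\zeta+sa\|^2/2}$. The integral of this bound is at most $\sqrt{2\pi}$. Thus, up to a negligible term,
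$$\frac2\pi\int_L^\infty\frac{|\psi_a(s)|}{s^2}\,ds\le\frac2\pi\sum_{j\ge1}\frac{\sqrt{2\pi}}{(jT)^2}=\sqrt{\frac2\pi}\,\frac{h^2}3.\tag{11}$$
Together with Lemma 5 and (3), this gives $\mathbb E|X|-c_d=o(1/N)$.

**Step 2: Proof of (ii).** Let $k=2$. For flat $a$ and $|s|\le L$, the expansion (9) gives
$$\psi_a(s)=e^{-s^2/2}\big(1-s^4S_2(a)/12\big)+s^2\tilde{\mathcal O}(d^{-2}).$$
Combining this with (11) and $\mathbb ES_2(a)=(3-2S_2(x))/d$, we get
$$d\Big(1-\sqrt{\tfrac\pi2}\,\mathbb E|X|\Big)\le\frac{\mathbb Eg^2}{3\|v\|^2}-\frac{3-2S_2(x)}{12}+o(1).$$
If $v$ is planar, the right side is $\frac{10}{12}-\frac5{24}+o(1)=\frac58+o(1)$. Otherwise, Lemma 2(c) bounds it by $\frac23-\frac1{12}+o(1)$, which is smaller.

A normalized sum of an even number $n$ of signs has mean absolute value $\sqrt{2/\pi}\,\big(1-\frac1{4n}+\mathcal O(n^{-2})\big)$, by Stirling's formula. Averaging over $n\in\{d,d/4\}$ shows that planar directions attain $\frac58$. The vNMSE formula now follows from
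$$\mathbb E\|\hat x-x\|^2=c_d^{-2}+1-2\,\mathbb E|X|/c_d.$$

**Step 3: The law of $Y$ when $X$ is near zero.** Condition on the good event and on $b=R_{k-1}u$ being flat. For fixed $j\ge0$, we obtain $\mathbb E[Y^je^{isX}]$ by differentiating $\prod_i\cos(sa_i+tb_i)$ exactly $j$ times at $t=0$.

For $|s|\le2L$ and complex $|t|\le1$, this product equals $e^{-(s^2+t^2)/2}+\tilde{\mathcal O}(1/d)$. Cauchy's estimates give
$$\mathbb E[Y^je^{isX}]=e^{-s^2/2}\,\mathbb EG^j+\tilde{\mathcal O}(1/d).\tag{12}$$
For $L\le|s|\le T$, the derivative has at most $d^j$ terms. Each retains all but at most $j$ of the factors $\cos(sa_i)$, so the derivative is negligible by Lemma 4.

Since $\hat K_h(s)=2h(1-|s|/T)_+$, Fourier inversion gives $\mathbb E[Y^jK_h(X)]=2h\big(\varphi(0)\mathbb EG^j+o(1)\big)$. By the method of moments, the law of $Y$ reweighted by $K_h(X)$ tends to that of $G$, and its absolute mean converges as well. Hence
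$$\mathbb E\big[|Y|K_h(X)\big]=2h\big(\varphi(0)\sqrt{2/\pi}+o(1)\big).\tag{13}$$
If $x$ is a planar direction, the inversion formula in (6) gives (13) with $\mathbf 1[X=0]$ in place of $K_h(X)$.

**Step 4: The upper bound in (i).** Keep the conditioning of Step 3. By (E1), replacing $\operatorname{sign}(X)$ with $V_h(X)$ changes $\mathbb E[\operatorname{sign}(X)Y]$ by at most (13).

Let $f$ be the function with transform $\chi(s/L)\mathbb E[Ye^{isX}]$. Inequality (5) applies to the $Y$-weighted law of $X$ minus $f(y)\,dy$. It shows that $\mathbb E[V_h(X)Y]-\int V_hf$ is negligible. By (12), $\|f\|_\infty=\tilde{\mathcal O}(1/d)$, and so
$$\int V_hf=\int\operatorname{sign}(y)f(y)\,dy+o(h).$$

Now remove the conditioning. The excluded event contributes negligibly, because $\|f\|_1=\mathcal O(1)$ always. Fourier inversion gives
$$\Big|\mathbb E\int\operatorname{sign}(y)f(y)\,dy\Big|\le\frac1\pi\int_{|s|\le2L}\frac{|\mathbb E[Ye^{isX}]|}{|s|}\,ds.\tag{14}$$
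Fix $|s|\le2L$, and let
$$F(\alpha)=\mathbb E\cos\big(s(X\cos\alpha+Y\sin\alpha)\big)-\psi_\infty(s).$$
Then $F'(0)=is\,\mathbb E[Ye^{isX}]$. Lemma 5, applied to the input $x\cos\alpha+u\sin\alpha$, gives $\|F\|_\infty\le s^2\tilde{\mathcal O}(d^{-k/2})$. Since $X$ and $Y$ have bounded moments, $\|F^{(2k)}\|_\infty\le s^2\tilde{\mathcal O}(1)$.

The Landau–Kolmogorov inequality states that $\|F'\|_\infty\le C_j\|F\|_\infty^{1-1/j}\|F^{(j)}\|_\infty^{1/j}$. With $j=2k$, it bounds (14) by $\tilde{\mathcal O}(d^{1/4-k/2})=o(1/N)$.

We conclude that $|\langle B(x),u\rangle|\le2\varphi(0)\mathbb Eh+o(1/N)$ for every unit $u\perp x$. Step 1, (3) and Lemma 2(c) now give
$$\|B(x)\|\le\frac{3^{k-1}+o(1)}{\sqrt{2\pi}\,N}.$$

**Step 5: The lower bound in (i).** Let $x$ be a planar direction, and put $x_\alpha=x\cos\alpha+u\sin\alpha$. Fix $d$ and let $\alpha\to0^\pm$. Then
$$c_d\langle B(x_\alpha),u\rangle\to\mathbb E[\operatorname{sign}(X)Y;X\ne0]\pm\mathbb E[|Y|;X=0].$$
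One of these two limits has magnitude at least $\mathbb E[|Y|;X=0]$. By Step 3 and (3),
$$\sup_{x'}\|B(x')\|\ge\frac{\mathbb E[|Y|;X=0]}{c_d}=\frac{3^{k-1}+o(1)}{\sqrt{2\pi}\,N}.$$
Squaring the two bounds proves (i). ∎
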